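# At How Many Sample Sizes Must Estimators of the Risk or Distribution of Shrinkage-Type Estimators Fail? Triple-Logarithm Laws in Gaussian Models

Claude

*Autonomous unpublished manuscript*

**Summary:** The risk and the distribution of shrinkage-type estimators are known not to be uniformly consistently estimable, but the parameter causing the failure moves with the sample size. We ask how many sample sizes $n\le N$ one fixed parameter can spoil, giving $n$ the weight $\log(1+1/n)$. We work in Gaussian models of fixed dimension $k$, with a sufficiently small error tolerance. For the risk of the James-Stein estimator, the minimax answer is $\log\log\log N$ plus an explicit constant plus $o(1)$. For the cdf of the Lasso with penalty of order $\sqrt n$, it is $k\log\log\log N+O(1)$ at almost every argument, but of order $\log N$ at arguments with a zero coordinate. The order $\log\log\log N$ also holds for the distribution, in a weak metric, of every estimator of a normal mean that is definable in an o-minimal structure and whose limit law at some point violates the conclusion of the convolution theorem. An $m$ out of $n$ bootstrap with $m$ of order $n/\log\log n$ attains the triple-logarithmic order, with the optimal leading constant in the James-Stein and Lasso cases.

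## 1. Introduction and Overview

Let $\varphi_n(\theta)$ measure the precision of a shrinkage-type estimator at sample size $n$. It may be the risk, or the cdf at a given point. For the James-Stein estimator, the Lasso and Hodges' estimator, Leeb and Pötscher (2006a), henceforth LP, proved that

$$\liminf_{n\to\infty}\ \inf_{\hat\varphi_n}\ \sup_\theta P_{n,\theta}(|\hat\varphi_n-\varphi_n(\theta)|>\delta)>0 \tag{1.1}$$

for small $\delta>0$. For consistent estimators the supremum even tends to one. Thus every large sample size is spoiled by some parameter. That parameter, however, changes with $n$. In this paper we exchange the quantifiers: if the parameter is chosen first, how many sample sizes can it spoil?

A parameter that causes trouble at sample size $n$ typically does so from $n$ to $2n$, so the count has to be logarithmic (cf. Remark 2.1). Put $w_n=\log(1+1/n)$ and

$$S_N(\hat\varphi,\theta)=\sum_{n=1}^N w_nP_{n,\theta}(|\hat\varphi_n-\varphi_n(\theta)|>\delta),\qquad M_N(\delta)=\inf_{\hat\varphi}\ \sup_\theta S_N(\hat\varphi,\theta). \tag{1.2}$$

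The infimum runs over all sequences of estimators, which may be randomized and may depend on $N$ and $\delta$. The weights add up to $\log(N+1)$. With the supremum inside the sum, (1.1) would give the order $\log N$. With the supremum outside, the answer is much smaller. For the risk of the James-Stein estimator in dimension $k\ge3$, and $0<\delta<(k-2)/2$, we show that

$$M_N(\delta)=\log\log\log N+\log(2/x_\delta^2)+o(1), \tag{1.3}$$

where $x_\delta$ is the value of $\sqrt n\|\theta\|$ at which the risk equals $2+2\delta$. For the cdf of the Lasso with $k$ regressors and penalty of order $\sqrt n$, we obtain

$$M_N(\delta)=k\log\log\log N+O(1) \tag{1.4}$$

at almost every argument, for small $\delta$.

The triple logarithm is not special to these examples. In the Gaussian location model, with a weak metric on distributions, it is an upper bound in order for every estimator defined from the sample mean and $n$ by finitely many algebraic operations, exponentials, logarithms and minimizations. For small $\delta$ it is a lower bound in order for every estimator with a superefficient limit law at some point.

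The rate arises as follows. An estimator that rarely errs at $\theta=0$ must have error probability of about $1/\log N$ on one of the roughly $\log N$ available scales. On that scale it cannot react to a non-zero parameter until $n\|\theta\|^2$ reaches $2\log\log N$. The estimand has already moved when $n\|\theta\|^2$ is of order one. The logarithm of the ratio of these two sample sizes gives (1.3). For the Lasso the delay can be forced once for each coordinate.

The results also single out a resample size. For the James-Stein risk, the ordinary parametric bootstrap and the $m$ out of $n$ bootstrap with $m=n^\gamma$ both have worst-case $S_N$ of order $\log N$. The choice $m\approx n/(C\log\log n)$, with $C$ large, matches (1.3) and (1.4) up to an additive constant. It is therefore optimal among all estimators, whether based on resampling or not. None of this gives a guarantee at a prescribed sample size, where (1.1) remains in force.

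Bounds of type (1.1) have been extended to post-model-selection and further penalized estimators; see Leeb and Pötscher (2006b) and Pötscher and Leeb (2009). Pointwise consistent resampling methods are given in Beran (1997), Bickel, Götze, and van Zwet (1997), Andrews (2000), and Chatterjee and Lahiri (2011). Samworth (2003) and Andrews and Guggenberger (2009) document the poor local behaviour of such repairs. These lower bounds let $\theta$ vary with $n$, while pointwise consistency yields only $S_N=o(\log N)$, without uniformity in $\theta$. We know of no earlier study of (1.2) for these estimands.

Several ingredients have precedents. The threshold $\log\log n$ is familiar from sequential testing and model selection (Farrell (1964), Hannan and Quinn (1979), van der Pas and Grünwald (2018)). Hjort and Fenstad (1992) count the errors of regular estimators along the sequence of sample sizes. Van Erven, Grünwald, and de Rooij (2012) use a cumulative risk to reconcile AIC and BIC. Our change-of-measure step is of the kind used in constrained risk inequalities (Brown and Low (1996), Duchi and Ruan (2018)). The principle that bounded variation leaves few bad scales is familiar from quantitative differentiation (Cheeger (2012)).

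Sections 2.1-2.3 treat the three examples of LP, and Section 2.4 treats general estimators. Section 3 contains the abstract bounds behind these results. Proofs are in the appendices.

We write $\ell_n=\log\log n$, and $w(A)=\sum_{n\in A\cap\mathbb N}w_n$. Since this sum telescopes, for real $0<a\le b$ we have

$$\log\frac b{a+1}\le w((a,b])\le w([a,b])\le\log(1+b/a). \tag{1.5}$$

The $N(0,\Sigma)$ cdf and density are $\Phi_\Sigma$ and $\phi_\Sigma$, the univariate standard normal cdf is $\Phi$, and $Z$ is a standard normal vector. Entire cdfs on $\mathbb R^k$ are compared by

$$\rho(F,G)=\int|F(t)-G(t)|\,d\Phi_I(t).$$

This metrizes weak convergence, because convergence of cdfs on a dense set implies weak convergence. When a whole cdf is estimated, $\rho$ replaces the absolute difference in (1.2). Remainder terms refer to $N\to\infty$. They may depend on $\delta$ and on the estimation problem, but not on $\theta$. Sequences are defined arbitrarily at the finitely many $n$ where a formula makes no sense.

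## 2. Cumulative Error in Estimating the Risk or the Distribution of Shrinkage-Type Estimators

Let $\tilde\theta_n$ be the least squares estimator. By *the bootstrap* we mean the parametric $m$ out of $n$ bootstrap

$$\hat\varphi_n=\varphi_{m_n}(\tilde\theta_n),\qquad m_n=\lceil n/g_n\rceil, \tag{2.1}$$

with $g_n=C\log\log n$ and $C$ sufficiently large, depending on $\delta$ and on the problem. It does not use $N$. All upper bounds below hold uniformly over $\theta\in\mathbb R^k$. The lower bounds in Sections 2.1-2.3 remain valid if $\theta$ is confined to any fixed ball around the origin.

### 2.1 The Risk of the James-Stein Estimator

Let $Y_i$ be i.i.d. $N(\theta,I_k)$, $k\ge3$, with sample mean $\bar Y$. The estimator $\hat\theta_{JS}=(1-(k-2)/(n\|\bar Y\|^2))\bar Y$ has risk

$$nE_{n,\theta}\|\hat\theta_{JS}-\theta\|^2=r(\sqrt n\|\theta\|),\qquad r(x)=k-(k-2)^2E(k-2+2J)^{-1},$$

where $J$ is Poisson with mean $x^2/2$. The function $r$ is continuous and increases strictly from $r(0)=2$ to the limit $k$. For $0<\delta<(k-2)/2$ define $x_\delta>0$ by $r(x_\delta)=2+2\delta$.

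**Theorem 2.1:** Let $\varphi_n(\theta)=r(\sqrt n\|\theta\|)$ and $0<\delta<(k-2)/2$. Then

$$M_N(\delta)=\log\frac{2\log\log N}{x_\delta^2}+o(1).$$

The bootstrap satisfies $\sup_\theta S_N=M_N(\delta)+O(1)$.

**Remark 2.1:** (i) With unit weights in (1.2), the minimax value is of order $N$. To see this, compare $0$ with a $\theta$ of norm $x\sqrt{2/N}$, where $x>x_\delta$. For $N/2\le n\le N$ the two risks differ by more than $2\delta$, while the total variation distance is bounded away from one. Hence the sum of the two error probabilities is bounded away from zero.

(ii) Conventional resample sizes are far from optimal. For $m_n=n$ and $\theta=0$, the error probability is $P(r(\|Z\|)>2+\delta)>0$ at every $n$. For $m_n=\lceil n^\gamma\rceil$, $0<\gamma<1$, take $\|\theta\|=N^{-\gamma/2}/\ell_N$. Uniformly over $N^\gamma\ell_N^4\le n\le N$, the risk tends to $k$ and its estimate tends to 2 in probability. Thus $\sup_\theta S_N\ge(1-\gamma-o(1))\log N$.

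### 2.2 The Cdf of the Lasso

Let $Y_i=X_i\theta+\varepsilon_i$, with non-random $1\times k$ regressors and i.i.d. standard normal errors. Assume that $Q_n=n^{-1}\sum_{i\le n}X_i'X_i$ converges to a positive definite matrix $Q$. Let $\hat\theta_L$ minimize

$$\sum_{i\le n}(Y_i-X_i\theta)^2+\lambda_n\sum_j|\theta_j|,$$

where $\lambda_n/\sqrt n\to\lambda\in(0,\infty)$. Let $F_{n,\theta}$ be the cdf of $\sqrt n(\hat\theta_L-\theta)$.

For a sign pattern $\sigma\in\{-1,0,1\}^k$, let $F_\sigma$ be the cdf of the minimizer $U_\sigma$ of

$$V_\sigma(u)=-2u'W+u'Qu+\lambda\sum_{j:\sigma_j\ne0}\sigma_ju_j+\lambda\sum_{j:\sigma_j=0}|u_j|,\qquad W\sim N(0,Q). \tag{2.2}$$

These are the limit laws found by Knight and Fu (2000).

A *chain* is a sequence of patterns $\sigma^0=0,\sigma^1,\dots,\sigma^k$ in which each step replaces one zero by $\pm1$. The *depth* of a function $f$ on patterns is the largest number of steps with $f(\sigma^i)\ne f(\sigma^{i-1})$ in any chain. Let $\kappa(t)$ be the depth of $\sigma\mapsto F_\sigma(t)$.

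**Theorem 2.2:** (a) Let $t$ have no zero coordinate, and let $\varphi_n(\theta)=F_{n,\theta}(t)$. Then $1\le\kappa(t)\le k$. If $\delta>0$ is less than half the smallest non-zero distance between the numbers $F_\sigma(t)$, then

$$M_N(\delta)=\kappa(t)\log\log\log N+O(1), \tag{2.3}$$

and the bootstrap attains (2.3). Moreover, $\kappa(t)=k$ for Lebesgue-almost all $t$. If $Q$ is diagonal, $\kappa(t)=k$ for all $t$ without zero coordinates.

(b) For the whole cdf $\varphi_n(\theta)=F_{n,\theta}$ and all sufficiently small $\delta$, we have $M_N(\delta)=k\log\log\log N+O(1)$. The bootstrap attains this value.

(c) If $t$ has a zero coordinate and $\varphi_n(\theta)=F_{n,\theta}(t)$, then $M_N(\delta)\ge\frac12\log N-O(1)$ for all sufficiently small $\delta$.

The criterion (1.2) thus separates two situations that (1.1) treats alike. In (a) the difficulty passes after a short stretch of sample sizes. In (c) it lasts as long as the sign of a tiny coefficient is unknown.

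**Remark 2.2:** The proof of $\kappa(t)\ge1$ shows, for every $t$ and $Q$, that the numbers $\Phi_{Q^{-1}}(t+\lambda Q^{-1}\sigma/2)$, $\sigma\in\{-1,1\}^k$, are not all equal. The hypothesis $\Delta(t)>0$ in Theorem 2.2 of LP is therefore always satisfied.

### 2.3 The Cdf of a Hard Thresholding Estimator

Let $Y_i$ be i.i.d. $N(\theta,1)$ and $\hat\theta_H=\bar Y\,1(\sqrt n|\bar Y|>c_n)$. Assume that $c_n\to\infty$ and that $n^{-\gamma}c_n$ is eventually nonincreasing for some $\gamma<1/2$. This covers Hodges' choice $n^{1/4}$ and the BIC choice $\sqrt{\log n}$. Let $G_{n,\theta}$ be the cdf of $\sqrt n(\hat\theta_H-\theta)$.

**Theorem 2.3:** Let $\varphi_n(\theta)=G_{n,\theta}(t)$.

(a) If $t\ne0$ and $0<\delta<\Phi(-|t|)/2$, then $M_N(\delta)=\log\log\log N+O(1)$. If also $c_n^2/\log\log n\to\infty$, this holds for all $0<\delta<1/2$.

(b) If $t=0$ and $0<\delta<1/2$, then $M_N(\delta)=\frac12\log N+O(\log\log\log N)$.

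### 2.4 The Distribution of General Estimators

Let $Y_i$ be i.i.d. $N(\theta,I_k)$, $k\ge1$. For a sequence of estimators $\hat\theta_n$, let $H_{n,\theta}$ be the cdf of $\sqrt n(\hat\theta_n-\theta)$.

Call the sequence *tame* if $\hat\theta_n=T(\bar Y,n)$, where $T:\mathbb R^k\times[1,\infty)\to\mathbb R^k$ is definable in an o-minimal expansion of the real field. By Wilkie (1996), this holds whenever the graph of $T$ is described by a finite formula involving polynomials, $\exp$, $\log$, inequalities and quantifiers over real variables. Examples are the James-Stein, thresholding, bridge, SCAD and adaptive Lasso estimators, and least squares after selection by AIC or BIC. Tuning sequences and tie-breaking rules must be given by such formulas too.

Apart from Borel measurability of $T$, we use only one fact about o-minimality: in a definable family of subsets of $\mathbb R$, the number of connected components is bounded (van den Dries (1998), Chapter 3).

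**Theorem 2.4:** Let $\varphi_n(\theta)=H_{n,\theta}$.

(a) If the sequence $\hat\theta_n$ is tame, there is a constant $K$, depending only on $T$, such that for every $\delta>0$ the bootstrap satisfies

$$\sup_\theta S_N\le(K/\delta)\log\log\log N+O(1).$$

(b) Let $\hat\theta_n$ be arbitrary. Suppose that, for some $\alpha$, $H_{n,\alpha}$ converges weakly to a law $L$ that is not the convolution of $N(0,I_k)$ with a probability measure. Then

$$\lim_{\delta\downarrow0}\ \liminf_{N\to\infty}\frac{M_N(\delta)}{\log\log\log N}\ge1. \tag{2.4}$$

For the James-Stein estimator ($k\ge3$), equality holds in (2.4).

The hypothesis of (b) is met if $\int\|u\|^2dL(u)<k$, or if $L$ is not absolutely continuous. So for every tame estimator with such a limit law at some point, $M_N(\delta)$ has exact order $\log\log\log N$ for all small $\delta$.

## 3. Bounds on the Cumulative Error: Some General Results

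Consider experiments $\{P_{n,\beta}:\beta\in\mathbb R^k\}$ and measurable estimands $\varphi_n(\beta)$ in a separable metric space with metric $d$. Define $S_N$ and $M_N$ as in (1.2), using $d$. The lower bounds rest on the following condition.

**(L)** For all $n,\alpha,\beta$, we have $P_{n,\beta}\ll P_{n,\alpha}$, and there is a number $D_n^2(\alpha,\beta)$ such that

$$E_{n,\beta}(dP_{n,\beta}/dP_{n,\alpha})^s\le\exp\{s(1+s)D_n^2(\alpha,\beta)/2\},\qquad 0<s\le1.$$

Independent randomization does not affect (L). The first lemma says that an estimator which does well at $\alpha$ is slow to leave $\varphi_n(\alpha)$ on some block of sample sizes. The block does not depend on the alternative, so the lemma can be applied repeatedly.

**Lemma 3.1:** Assume (L), and fix $0<a<b\le1$ and $0<\tau<1$. There are $N_0$ and $\epsilon_N\to0$, depending only on $a,b,\tau$, with the following property. If $N\ge N_0$ and $S_N(\hat\varphi,\alpha)\le\ell_N$, then there is a block $J=[\mu,\mu\ell_N^2)\subseteq[N^a,N^b]$ such that, for every $\beta$,

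$$\sum_{n\in J}w_nP_{n,\beta}(d(\hat\varphi_n,\varphi_n(\beta))>\delta)\ge w(J_\beta)-\epsilon_N,$$

where

$$J_\beta=\{n\in J:\ D_n^2(\alpha,\beta)\le2(1-\tau)\ell_N,\ \ d(\varphi_n(\alpha),\varphi_n(\beta))>2\delta\}.$$

The upper bounds need a preliminary estimator.

**(T)** There are estimators $\tilde\beta_n$ and constants $c_0,C_0>0$ such that $P_{n,\beta}(\sqrt n\|\tilde\beta_n-\beta\|>x)\le C_0e^{-c_0x^2}$ for all large $n$, all $\beta$ and all $x>0$.

In this section (2.1) is formed with $\tilde\beta_n$ and a more general $g_n$. We require that, eventually, $g_n$ is nondecreasing, $g_n/\sqrt n$ is nonincreasing, and $g_n\ge C\ell_n$. As before, $C$ is sufficiently large, depending on $\delta$ and on the problem.

**Lemma 3.2:** Assume (T). Suppose that, for all $n,\alpha,\beta$,

$$d(\varphi_n(\alpha),\varphi_n(\beta))\le K_1\sqrt n\|\alpha-\beta\|,\qquad\sum_{j\ge1}d(\varphi_{j+1}(\beta),\varphi_j(\beta))\le K_2.$$

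Then the estimator (2.1) satisfies $\sup_\beta S_N\le(2K_2/\delta)\log g_N+O(1)$.

The leading constant can be found exactly when the estimand is governed by sign patterns. Let $\sigma(n,\beta)$ have coordinates $\operatorname{sgn}(\beta_j)1(\sqrt n|\beta_j|>1)$. For $0<\eta<1$, call $(n,\beta)$ *$\eta$-clear* if no $\sqrt n|\beta_j|$ lies in $(\eta,1/\eta)$.

**(S)** There is a function $f$ on $\{-1,0,1\}^k$ with the following property. For every $\epsilon>0$ there are $\eta$ and $n_0$ such that $d(\varphi_n(\beta),f(\sigma(n,\beta)))\le\epsilon$ whenever $n\ge n_0$ and $(n,\beta)$ is $\eta$-clear.

**Theorem 3.3:** Assume (S), and let $\kappa$ be the depth of $f$.

(a) Under (T), the estimator (2.1) satisfies $\sup_\beta S_N\le\kappa\log g_N+O(1)$.

(b) Assume (L) with $D_n^2(\alpha,\beta)\le C_1n\|\alpha-\beta\|^2$. If $2\delta$ is smaller than every non-zero distance between values of $f$, then $M_N(\delta)\ge\kappa\log\log\log N-O(1)$.

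**Remark 3.1:** The choice $g_n=\ell_n\log\ell_n$ is allowed for every $\delta$ and has $\log g_N\sim\log\log\log N$. It gives the same leading terms with a single estimator that uses neither $N$ nor $\delta$.

The last lemma sums the two-point inequality behind Lemma 3.2 of LP. It applies when the estimand has a jump that stays at one place.

**Lemma 3.4:** Suppose that, for each $n\ge n_0$, $\|P_{n,\beta_i}-P_{n,\alpha}\|_{TV}\to0$ as $i\to\infty$ and $\liminf_id(\varphi_n(\beta_i),\varphi_n(\alpha))>2\delta$. Then $M_N(\delta)\ge\frac12\log((N+1)/n_0)$.

## Appendix A: Proofs for Section 2

Put $Q_n=I_k$ in the location models. In every model of Section 2, $\log(dP_{n,\theta}/dP_{n,\alpha})$ is $N(D_n^2/2,D_n^2)$ under $P_{n,\theta}$, with $D_n^2=n(\theta-\alpha)'Q_n(\theta-\alpha)$. Also $\sqrt n(\tilde\theta_n-\theta)\sim N(0,Q_n^{-1})$. Hence (L), (T) and the bound on $D_n^2$ in Theorem 3.3(b) hold. When proving a lower bound of order $\log\ell_N$, we may assume $\sup_\theta S_N\le\ell_N$, since otherwise there is nothing to prove. We write $\ell=\ell_N$.

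**Proof of Theorem 2.1:** *Lower bound.* Apply Lemma 3.1 with $\alpha=0$, $a=1/2$ and $b=1$. Choose $\theta$ with $\mu\|\theta\|^2=x_\delta^2$. For large $N$, the set $J_\theta$ contains all integers in $(\mu,\,2(1-\tau)\ell\mu/x_\delta^2]$. Since $\mu\ge\sqrt N$, (1.5) gives

$$S_N(\hat\varphi,\theta)\ge\log(2(1-\tau)\ell/x_\delta^2)-o(1).$$

Here $\tau>0$ is arbitrary.

*Upper bound.* Fix $\tau>0$ and put $b=\sqrt{2(1+\tau)\ell}$. Estimate the risk by $2+\delta$ if $\sqrt n\|\bar Y\|\le b$, and by $k$ otherwise. Split the sample sizes according to $x=\sqrt n\|\theta\|$.

If $x\le x_\delta$, the risk lies in $[2,2+2\delta]$, so an error requires $\|Z\|>b-x_\delta$. This has probability $(\log N)^{-1-\tau+o(1)}$. These sample sizes contribute $o(1)$.

By (1.5), the sample sizes with $x_\delta<x\le(1+\tau)b$ have weight at most $\log(1+2(1+\tau)^3\ell/x_\delta^2)$.

If $x>(1+\tau)b$ and $N$ is large, the risk is within $\delta$ of $k$. For $j\ge0$, the range $2^j<x/((1+\tau)b)\le2^{j+1}$ has weight at most $\log5$. An error in this range requires $\|Z\|\ge2^j\tau b$. By Markov's inequality, these ranges contribute at most $\log5\sum_jk4^{-j}(\tau b)^{-2}=o(1)$.

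All three bounds are uniform in $\theta$, and $\tau$ is arbitrary. This proves the expansion.

Finally, (S) holds with $f(0)=2$ and $f(\sigma)=k$ for $\sigma\ne0$. This $f$ has depth one, so Theorem 3.3(a) gives the claim on the bootstrap. ∎

The next lemma describes the law of the Lasso through its optimality conditions, a known device; cf. Ewald and Schneider (2020).

**Lemma A.1:** On each open orthant, $F_\sigma$ is real analytic and

$$\partial_1\cdots\partial_kF_\sigma(t)=\det(Q)\,\phi_Q(Qt+\lambda s/2), \tag{A.1}$$

where $s_j=\sigma_j$ if $\sigma_j\neq0$, and $s_j=\operatorname{sgn}(t_j)$ otherwise.

**Proof:** Let $I=\{j:\sigma_j=0\}$. A point $u$ minimizes (2.2) if and only if $W=Qu+\lambda s/2$, where $s_j=\sigma_j$ for $j\notin I$ and $s_j$ is a subgradient of $|\cdot|$ at $u_j$ for $j\in I$.

Split the event $\{U_\sigma\le t\}$ according to the set $A\subseteq I$ of vanishing coordinates and the signs of the coordinates in $I\setminus A$. On such a piece $u_A=0$ and $s_{A^c}$ is fixed. The map $(u_{A^c},s_A)\mapsto Qu+\lambda s/2$ is affine and invertible. Provided $t_j\ge0$ for all $j\in A$, the piece has probability

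$$\det(Q_{A^cA^c})(\lambda/2)^{|A|}\iint\phi_Q(Qu+\lambda s/2)\,ds_A\,du_{A^c}, \tag{A.2}$$

and otherwise it is empty. The integral is over $s_A\in[-1,1]^A$ and over those $u_{A^c}\le t_{A^c}$ that have the prescribed signs.

On a fixed open orthant, (A.2) is the probability of a box under a nonsingular normal law, and each endpoint of the box is a constant or a coordinate of $t$. It is therefore analytic in $t$. Only one piece depends on all coordinates of $t$, namely the one with $A=\emptyset$ and signs $\operatorname{sgn}(t_j)$. Differentiating it gives (A.1). ∎

**Proof of Theorem 2.2:** *Condition (S).* With $\nu=\sqrt n\theta$, the vector $\sqrt n(\hat\theta_L-\theta)$ is distributed as the minimizer of

$$-2u'Q_n^{1/2}Z+u'Q_nu+n^{-1/2}\lambda_n\sum_j(|u_j+\nu_j|-|\nu_j|).$$

Take $\eta_i$-clear pairs $(n_i,\theta_i)$ with a common pattern $\sigma$, where $n_i\to\infty$ and $\eta_i\to0$. For every value of $Z$, these convex functions converge pointwise, hence locally uniformly, to $V_\sigma$ with $W=Q^{1/2}Z$. The limit has a unique minimizer, so the minimizers converge. Thus $F_{n_i,\theta_i}\to F_\sigma$ weakly.

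There are only finitely many patterns, so a subsequence argument gives (S) for the whole cdf, with $f(\sigma)=F_\sigma$. By Lemma A.1, each $F_\sigma$ is continuous at any $t$ without zero coordinates. Hence (S) also holds at such $t$, with $f(\sigma)=F_\sigma(t)$. By Theorem 3.3, it remains to compute the depths in (a) and (b).

*Depth $k$.* Fix an open orthant. Consider the chain whose $i$-th step sets coordinate $i$ equal to $-\operatorname{sgn}(t_i)$. Each step changes the vector $s$ in (A.1). Hence $F_{\sigma^i}-F_{\sigma^{i-1}}$ is analytic and not identically zero on the orthant, and it vanishes only on a null set. This proves (b), and $\kappa(t)=k$ for almost all $t$. For $Q=\operatorname{diag}(q_j)$ we have

$$F_\sigma(t)=\prod_j\Phi\big(q_j^{1/2}t_j+\lambda q_j^{-1/2}s_j/2\big),$$

which changes at every step of this chain.

*Depth at least one.* The function $\psi(s)=\log\Phi_{Q^{-1}}(t+\lambda Q^{-1}s/2)$ is concave on $\mathbb R^k$, because normal cdfs are log-concave. It equals $\log F_\sigma(t)$ at the vertices $\sigma\in\{-1,1\}^k$. Its derivative in the direction $v=Q(1,\dots,1)'$ is positive everywhere.

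Suppose $\psi$ were constant on the vertices. Concavity along the edges would give $\sigma_j\partial_j\psi(\sigma)\le0$ for all $j$ and all vertices. At a vertex with $\sigma_jv_j=|v_j|$ for all $j$, we would get $v'\nabla\psi(\sigma)\le0$, a contradiction. So some vertex has $F_\sigma(t)\ne F_0(t)$, and $\kappa(t)\ge1$.

*Part (c).* Let $t_j=0$, and let $e_j$ be the $j$-th unit vector. As $\epsilon\downarrow0$, $P_{n,-\epsilon e_j}\to P_{n,0}$ in total variation. Therefore

$$F_{n,0}(t)-F_{n,-\epsilon e_j}(t)\to P_{n,0}\big(\hat\theta_{L,j}=0,\ \sqrt n\,\hat\theta_{L,i}\le t_i\text{ for }i\ne j\big).$$

The right side is at least (A.2) with $\sigma=0$, $A=\{j\}$, all other signs negative, and $(Q_n,\lambda_n/\sqrt n)$ in place of $(Q,\lambda)$. By Fatou's lemma, its limit inferior in $n$ is positive. Lemma 3.4 now applies for small $\delta$. ∎

**Proof of Theorem 2.3:** With $\nu=\sqrt n\theta$,

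$$G_{n,\theta}(t)=1(\nu\ge-t)\,P(|\nu+Z|\le c_n)+P(|\nu+Z|>c_n,\ Z\le t). \tag{A.3}$$

*Lower bounds.* Let $t\ne0$. Apply Lemma 3.1 with $\alpha=0$, $a=\tau=1/2$ and $b=1$, and put $\theta=-2t/\sqrt\mu$. For $\mu\le n\le\mu\ell/(4t^2)$ we have $D_n^2=\nu^2\le\ell$.

If $t>0$, then for these $n$ we have $G_{n,\theta}(t)\le\Phi(t)$, while $G_{n,0}(t)\to1$. If $t<0$, then $G_{n,\theta}(t)\ge\Phi(t)$, while $G_{n,0}(t)\to0$. The two values thus differ by at least $\Phi(-|t|)-o(1)$. If $c_n^2/\ell_n\to\infty$, then $c_n-|\nu|\to\infty$ uniformly over these $n$, and the difference tends to one. In both ranges of $\delta$ we obtain $S_N\ge\log(\ell/(4t^2))-o(1)$.

For $t=0$, (A.3) jumps by $P(|Z|\le c_n)\to1$ at $\theta=0$, and Lemma 3.4 applies.

*Upper bounds.* Choose $x_0$ with $P(|Z|\ge x_0)\le\delta$. Then (A.3) is within $\delta$ of $1(\nu\ge-t)$ if $|\nu|\le c_n-x_0$. It is within $\delta$ of $\Phi(t)$ if $|\nu|\ge c_n+x_0$.

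Let $t\ne0$. Put $b_n=2\sqrt{\ell_n}$, $\tilde\nu=\sqrt n\bar Y=\nu+Z$, and $\nu^*=\tilde\nu\,1(|\tilde\nu|>2b_n)$. Use the estimate $1(\nu^*\ge-t)$ if $|\nu^*|\le c_n$, and $\Phi(t)$ otherwise.

We have $\sum_nw_nP(|Z|>b_n)<\infty$. At a cost of $O(1)$ we may therefore assume that $|Z|\le b_n$, and also that $b_n,c_n\ge x_0+|t|$. There is no error in the following three cases.

1. If $|\nu|<|t|$, then $\nu^*=0$, $1(\nu\ge-t)=1(0\ge-t)$, and $|\nu|\le c_n-x_0$.
2. If $4b_n<|\nu|<c_n/2$, then $\nu^*=\tilde\nu$ has the sign of $\nu$, $|t|<|\nu^*|<c_n$, and $|\nu|\le c_n-x_0$.
3. If $|\nu|>\max(4b_n,2c_n)$, then $|\nu^*|>c_n$ and $|\nu|\ge c_n+x_0$.

Every remaining $n\le N$ satisfies $|t|\le|\nu|\le4b_N$ or $1/2\le|\nu|/c_n\le2$. The first set has weight at most $\log(1+64\ell/t^2)$. By the monotonicity assumption on $c_n$, two large elements of the second set have ratio at most $4^{1/(1/2-\gamma)}$. So the second set has weight $O(1)$. This proves (a).

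For $t=0$, use the same estimator, but choose between 0 and 1 by a fair coin when $\nu^*=0$. Repeat the argument with $|t|$ replaced by 1. Case 1 now contributes at most $\frac12\log(N+1)$, and the other bounds are unchanged. ∎

The next proof adapts Bickel's analytic-continuation proof of the convolution theorem of Hájek (1970).

**Lemma A.2:** Let $L$ be as in Theorem 2.4(b). For every $p>0$ there is an $\epsilon>0$ such that, for every $n$, the set $\{\nu:\rho(H_{n,\nu/\sqrt n},L)\le\epsilon\}$ meets each translate of $[0,1]^k$ in Lebesgue measure at most $p$.

**Proof:** Suppose not. Then there are $n_j$, $\theta_j$ and sets $A_j\subseteq[0,1]^k$ of measure greater than $p$ such that

$$\rho(H_{n_j,\,\theta_j+\nu/\sqrt{n_j}},L)\le1/j\quad\text{for }\nu\in A_j.$$

Under $P_{n_j,\theta_j}$, put $U_j=\sqrt{n_j}(\hat\theta_{n_j}-\theta_j)$ and $Z_j=\sqrt{n_j}(\bar Y-\theta_j)$. Fix $s\in\mathbb R^k$. The characteristic function of $H_{n_j,\,\theta_j+\nu/\sqrt{n_j}}$ at $s$ is

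$$h_j(\nu)=E\exp\{is'(U_j-\nu)+\nu'Z_j-\nu'\nu/2\}.$$

Since $Z_j$ is standard normal, the $h_j$ are entire on $\mathbb C^k$ and locally bounded, uniformly in $j$. By Montel's theorem, every subsequence has a further subsequence converging locally uniformly to an entire function $h$.

The points that lie in infinitely many $A_j$ of this further subsequence form a set of measure at least $p$. On this set $h$ equals $\hat L(s)$, the characteristic function of $L$ at $s$. Hence $h\equiv\hat L(s)$, and the whole sequence $h_j$ converges to $\hat L(s)$.

Setting $\nu=-is$ gives

$$E\exp\{is'(U_j-Z_j)\}\to e^{\|s\|^2/2}\hat L(s)\quad\text{for every }s.$$

By Lévy's continuity theorem, the right side is a characteristic function. So $L$ is the convolution of $N(0,I_k)$ with a probability measure, a contradiction. ∎

**Proof of Theorem 2.4:** (a) We check the two conditions of Lemma 3.2. Let $h=\sqrt n(\vartheta-\theta)$. Then $H_{n,\vartheta}(t)$ and $H_{n,\theta}(t+h)$ are the probabilities of one event under $P_{n,\vartheta}$ and $P_{n,\theta}$. They therefore differ by at most $\|h\|/\sqrt{2\pi}$. Also, for every $u$,

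$$\int|1(u\le t+h)-1(u\le t)|\,d\Phi_I(t)\le\sum_j|h_j|/\sqrt{2\pi}.$$

The first condition follows, with $K_1=(1+\sqrt k)/\sqrt{2\pi}$.

For the second condition, consider the sets

$$B(z,\theta,t)=\{x\ge1:\ \sqrt x\,(T(\theta+z/\sqrt x,x)-\theta)\le t\}.$$

They form a definable family, so each has at most $K_0$ components, for some $K_0$. The indicator of $n\in B(z,\theta,t)$ thus changes at most $2K_0$ times as $n$ increases. Since $H_{n,\theta}(t)=P(n\in B(Z,\theta,t))$, we get

$$\sum_n|H_{n+1,\theta}(t)-H_{n,\theta}(t)|\le2K_0.$$

Integrating over $t$ gives $K_2=2K_0$.

(b) Fix $0<p<2^{-k}$, take $\epsilon$ from Lemma A.2, and let $\delta\le\epsilon/3$. Apply Lemma 3.1 at $\alpha$, with $a=\tau=1/2$ and $b=1$. For large $N$ we have $\rho(H_{n,\alpha},L)\le\delta$ throughout $J$.

Let $\theta=\alpha+\xi/\sqrt\mu$, with $\xi$ uniform on $[0,1]^k$. For $\mu\le n\le\mu\ell/k$ we have $D_n^2\le\ell$. Moreover, $\sqrt n\theta$ is uniform on a cube of side $y=\sqrt{n/\mu}\ge1$, which is covered by at most $(2y)^k$ unit cubes. With probability at least $1-2^kp$ we therefore have $\rho(H_{n,\theta},L)>3\delta$, and hence $n\in J_\theta$. Averaging Lemma 3.1 over $\xi$ gives

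$$\sup_\theta S_N\ge(1-2^kp)\log(\ell/k)-o(1).$$

Since $p$ is arbitrary, (2.4) follows.

For the James-Stein estimator, $H_{n,\theta}$ is the cdf of $Z-(k-2)(\nu+Z)/\|\nu+Z\|^2$, where $\nu=\sqrt n\theta$. So (S) holds with $f(0)=H_{1,0}$ and $f(\sigma)=\Phi_I$ for $\sigma\ne0$. The law $H_{1,0}$ has second moment $2<k$. Hence (2.4) applies, and Theorem 3.3(a) with $\kappa=1$ gives equality. ∎

## Appendix B: Proofs for Section 3

**Proof of Lemma 3.1:** Write $\ell=\ell_N$ and $E_n=\{d(\hat\varphi_n,\varphi_n(\alpha))>\delta\}$. The interval $[N^a,N^b]$ contains

$$q=\lfloor(b-a)e^\ell/(2\log\ell)\rfloor$$

disjoint blocks of the form $[\mu,\mu\ell^2)$. For one of them, call it $J$, we have $\sum_{n\in J}w_nP_{n,\alpha}(E_n)\le\ell/q$.

Let $n\in J_\beta$. Markov's inequality and (L) with $s=\tau/4$ give

$$P_{n,\beta}\big(dP_{n,\beta}/dP_{n,\alpha}>e^{(1-\tau/2)\ell}\big)\le\exp\{s\ell[(1+s)(1-\tau)-1+\tau/2]\}\le e^{-\tau^2\ell/16}.$$

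Consequently $P_{n,\beta}(E_n)\le e^{(1-\tau/2)\ell}P_{n,\alpha}(E_n)+e^{-\tau^2\ell/16}$. Summing and using (1.5),

$$\sum_{n\in J_\beta}w_nP_{n,\beta}(E_n)\le e^{(1-\tau/2)\ell}\ell/q+e^{-\tau^2\ell/16}\log(1+\ell^2)=:\epsilon_N,$$

and $\epsilon_N\to0$. For $n\in J_\beta$, the triangle inequality gives $d(\hat\varphi_n,\varphi_n(\beta))>\delta$ on the complement of $E_n$. The claim follows. ∎

Two facts about (2.1) are used in both upper bounds. Discarding the sample sizes below a fixed $n_1$ costs $O(1)$. We may thus assume that the conditions on $g_n$ hold and that $n/g_n\le m_n\le\min(n,2n/g_n)$.

First, $m_n\le j<n\le N$ implies $j<n\le jg_N$. Hence, for every $j\ge1$,

$$w(\{n_1\le n\le N:\ m_n\le j<n\})\le\log(1+g_N). \tag{B.1}$$

Second, if $x>0$ and $C\ge4/(c_0x^2)$, then (T) gives

$$\sum_{n\ge n_1}w_n\sup_\beta P_{n,\beta}(\sqrt{m_n}\|\tilde\beta_n-\beta\|>x)\le C_0\sum_{n\ge n_1}\frac1{n\log^2n}<\infty. \tag{B.2}$$

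**Proof of Lemma 3.2:** An error requires that $K_1\sqrt{m_n}\|\tilde\beta_n-\beta\|>\delta/2$ or that $d(\varphi_{m_n}(\beta),\varphi_n(\beta))>\delta/2$. By (B.2), the first possibility contributes $O(1)$. Put $v_j=d(\varphi_{j+1}(\beta),\varphi_j(\beta))$. By (B.1), the second contributes at most

$$\frac2\delta\sum_{n_1\le n\le N}w_n\sum_{m_n\le j<n}v_j\le\frac{2K_2}\delta\log(1+g_N).\qquad∎$$

**Proof of Theorem 3.3:** (a) Take $\eta$ and $n_0$ from (S), with $\epsilon=\delta/2$, and enlarge $n_1$ so that $m_n\ge n_0$. Suppose that $(n,\beta)$ and $(m_n,\beta)$ are $(\eta/2)$-clear and that $\sqrt{m_n}\|\tilde\beta_n-\beta\|\le\eta/2$. Then $(m_n,\tilde\beta_n)$ is $\eta$-clear, with pattern $\sigma(m_n,\beta)$. An error is then possible only if

$$f(\sigma(m_n,\beta))\ne f(\sigma(n,\beta)). \tag{B.3}$$

As $j$ increases, $\sigma(j,\beta)$ moves forward along one chain, possibly skipping steps. So $f(\sigma(j,\beta))$ changes at most $\kappa$ times. By (B.1), the sample sizes satisfying (B.3) have weight at most $\kappa\log(1+g_N)$.

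It remains to bound the excluded cases. By (B.2), the event $\sqrt{m_n}\|\tilde\beta_n-\beta\|>\eta/2$ contributes $O(1)$. A given coordinate prevents $(n,\beta)$ from being $(\eta/2)$-clear only for $n$ in an interval whose endpoints have ratio $R=16/\eta^4$. This interval has weight at most $\log(1+R)$. For $n_1\le n<n'$ we have $m_{n'}/m_n\ge\frac12\sqrt{n'/n}$. Hence the sample sizes for which $m_n$ falls in that interval have weight at most $\log(1+4R^2)$. These bounds do not depend on $\beta$, and there are $k$ coordinates.

(b) We may assume $\kappa\ge1$ and $\sup_\beta S_N\le\ell=\ell_N$. Choose $\epsilon>0$ such that $2\delta+2\epsilon$ is smaller than every non-zero distance between values of $f$. Take $\eta$ from (S), and fix a chain $\sigma^0,\dots,\sigma^k$ along which $f$ changes $\kappa$ times.

Put $\beta^0=0$. For $i=1,\dots,k$ in turn, apply Lemma 3.1 with

$$\alpha=\beta^{i-1},\qquad a=\frac{2i-1}{2k},\qquad b=\frac ik,\qquad\tau=\frac12.$$

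This yields a block $J_i=[\mu_i,\mu_i\ell^2)$. Then set

$$\beta^i=\beta^{i-1}+\frac{\sigma^i-\sigma^{i-1}}{\eta\sqrt{\mu_i}}.$$

Let $\beta=\beta^k$ and $n\in J_i$. The coordinates of $\sqrt n\beta$ introduced in steps $1,\dots,i$ have modulus at least $1/\eta$. The later ones have modulus at most $\eta^{-1}N^{-1/(4k)}$. For large $N$, the pairs $(n,\beta)$ and $(n,\beta^{i-1})$ are therefore $\eta$-clear, with patterns $\sigma^i$ and $\sigma^{i-1}$. If $f$ changes at step $i$, it follows that $d(\varphi_n(\beta),\varphi_n(\beta^{i-1}))>2\delta$. Furthermore,

$$D_n^2(\beta^{i-1},\beta)\le\frac{C_1kn}{\eta^2\mu_i}\le\ell\qquad\text{for }n\le\frac{\mu_i\eta^2\ell}{C_1k}.$$

By Lemma 3.1 and (1.5), such a block contributes at least $\log(\eta^2\ell/(C_1k))-o(1)$ to $S_N(\hat\varphi,\beta)$. There are $\kappa$ such blocks, and they are disjoint. ∎

**Proof of Lemma 3.4:** Fix $N\ge n_0$. For large $i$, we have $d(\varphi_n(\beta_i),\varphi_n(\alpha))>2\delta$ for all $n_0\le n\le N$. No estimate can then be within $\delta$ of both values. Hence

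$$S_N(\hat\varphi,\alpha)+S_N(\hat\varphi,\beta_i)\ge\sum_{n=n_0}^Nw_n\big(1-\|P_{n,\beta_i}-P_{n,\alpha}\|_{TV}\big).$$

Let $i\to\infty$. ∎

## References

Andrews, D.W.K. (2000): "Inconsistency of the bootstrap when a parameter is on the boundary of the parameter space," *Econometrica*, 68, 399-405.

Andrews, D.W.K., and P. Guggenberger (2009): "Incorrect asymptotic size of subsampling procedures based on post-consistent model selection estimators," *J. Econometrics*, 152, 19-27.

Beran, R. (1997): "Diagnosing bootstrap success," *Ann. Inst. Statist. Math.*, 49, 1-24.

Bickel, P.J., F. Götze, and W.R. van Zwet (1997): "Resampling fewer than n observations: gains, losses, and remedies for losses," *Statist. Sinica*, 7, 1-31.

Brown, L.D., and M.G. Low (1996): "A constrained risk inequality with applications to nonparametric functional estimation," *Ann. Statist.*, 24, 2524-2535.

Chatterjee, A., and S.N. Lahiri (2011): "Bootstrapping Lasso estimators," *J. Amer. Statist. Assoc.*, 106, 608-625.

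Cheeger, J. (2012): "Quantitative differentiation: a general formulation," *Comm. Pure Appl. Math.*, 65, 1641-1670.

Duchi, J.C., and F. Ruan (2018): "A constrained risk inequality for general losses," arXiv:1804.08116.

Ewald, K., and U. Schneider (2020): "On the distribution, model selection properties and uniqueness of the Lasso estimator in low and high dimensions," *Electron. J. Statist.*, 14, 944-969.

Farrell, R.H. (1964): "Asymptotic behavior of expected sample size in certain one sided tests," *Ann. Math. Statist.*, 35, 36-72.

Hájek, J. (1970): "A characterization of limiting distributions of regular estimates," *Z. Wahrsch. Verw. Gebiete*, 14, 323-330.

Hannan, E.J., and B.G. Quinn (1979): "The determination of the order of an autoregression," *J. Roy. Statist. Soc. Ser. B*, 41, 190-195.

Hjort, N.L., and G. Fenstad (1992): "On the last time and the number of times an estimator is more than ε from its target value," *Ann. Statist.*, 20, 469-489.

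Knight, K., and W. Fu (2000): "Asymptotics for Lasso-type estimators," *Ann. Statist.*, 28, 1356-1378.

Leeb, H., and B.M. Pötscher (2006a): "Performance limits for estimators of the risk or distribution of shrinkage-type estimators, and some general lower risk-bound results," *Econometric Theory*, 22, 69-97. Numbering follows Working Paper 0301, University of Vienna, October 2002.

Leeb, H., and B.M. Pötscher (2006b): "Can one estimate the conditional distribution of post-model-selection estimators?," *Ann. Statist.*, 34, 2554-2591.

Pötscher, B.M., and H. Leeb (2009): "On the distribution of penalized maximum likelihood estimators: the LASSO, SCAD, and thresholding," *J. Multivariate Anal.*, 100, 2065-2082.

Samworth, R. (2003): "A note on methods of restoring consistency to the bootstrap," *Biometrika*, 90, 985-990.

van den Dries, L. (1998): *Tame Topology and O-minimal Structures*. Cambridge University Press, Cambridge.

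van der Pas, S., and P. Grünwald (2018): "Almost the best of three worlds: risk, consistency and optional stopping for the switch criterion in nested model selection," *Statist. Sinica*, 28, 229-253.

van Erven, T., P. Grünwald, and S. de Rooij (2012): "Catching up faster by switching sooner: a predictive approach to adaptive estimation with an application to the AIC-BIC dilemma," *J. Roy. Statist. Soc. Ser. B*, 74, 361-417.

Wilkie, A.J. (1996): "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, 9, 1051-1094.
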